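# Nearly Minimax Dimension Reduction for Noiseless Squared-Exponential GPLVMs with Heterogeneous Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many dimension reduction methods start from an estimate of the kernel matrix of a Gaussian process latent variable model (GPLVM). However, with $N$ samples and $D$ partly observed features, the bias-corrected Gram matrix has variance at least $1/D$ per entry, whatever the value of $N$. We determine how far this can be improved for the noiseless squared-exponential GPLVM. The latent points follow an unknown distribution on a ball of known dimension $d$, with density bounded below near its centre. Suppose that the observation probabilities are deterministic and bounded away from $0$ and $1$, that $5000d\le D\le N^{O(1)}$, and that $N$ is large. Then, up to a power of $\log N$, the minimax mean squared error of an off-diagonal entry $(i,j)$ is
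$$\pi_i+\pi_j+\frac1{DN^{1+2/d}},$$
where $\pi_i$ is the probability that sample $i$ retains at most $d$ features. For samples retaining more than $d$ features, the last rate is attained with high probability even under unknown, value-dependent missingness, provided that the observation probabilities are bounded below.

## 1 Introduction

Dimension reduction (DR) often uses the data only through a Gram matrix. Under the GPLVM (Lawrence, 2005), this matrix estimates the kernel matrix $K$ of the latent points. Missing entries bias the estimate, and Ling, Liu and Xue (2021) removed the bias for heterogeneous observation probabilities $p_{is}$. Their Proposition 2 shows that the corrected matrix $\tilde G$ satisfies, for $i\ne j$,
$$\mathrm{Var}(\tilde G_{ij})\ \ge\ \frac{K_{ii}K_{jj}+K_{ij}^2}{\sum_{s}p_{is}p_{js}}. \tag{1}$$
They concluded that accuracy is governed by the input dimension $D$, and that missingness must be paid for with further features.

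Lounici (2014) and Cai and Zhang (2016) obtained minimax rates for incomplete data over large classes of covariance matrices. For arbitrary cosine similarity matrices of flat vectors, Yu and Ma (2026) showed that, at a fixed missingness rate, the squared error stays of order $1/D$ however many samples are available. Whiteley et al. (2022) recover non-linear latent geometry from a diverging number of features.

A second line of work studies Gaussian fields observed at known locations. Anderes and Chatterjee (2009) consistently estimate a planar deformation from one realisation of a rough field. Loh and Lam (2000) and Xu and Stein (2017) study the parameters of the squared-exponential kernel without noise. With noise, Qaqish et al. (2026) find a logarithmic minimax rate for its lengthscale. We know of no earlier minimax rate for the kernel matrix of this GPLVM, in which all $N$ locations are unknown.

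This paper makes the following contributions for the noiseless model specified in sec. 2. First, we show that no estimator has squared error of smaller order than $1/(DN^{1+2/d})$, even from complete data (sec. 2.1). Secondly, we show that a sample with at most $d$ observed features incurs a constant error (sec. 2.2). Thirdly, for $5000d\le D\le N^{O(1)}$ and observation probabilities bounded away from $0$ and $1$, we construct an estimator that matches both bounds up to logarithms (sec. 2.3 and sec. 3). In addition, we find the input dimension, of order $\log N$, at which missingness ceases to affect the exponent of the risk (sec. 2.4). Beyond that dimension, (1) can be improved by the factor $N^{1+2/d}$, up to logarithms, and by no more.

## 2 Limits of estimation

In this section, we first give the two lower bounds and then the matching upper bound. Finally, we discuss the role of the input dimension.

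Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. The latent points $x_1,\dots,x_N$ are iid from an unknown $\nu\in\mathcal P$. Here $\mathcal P$ consists of the distributions on $\mathbb B$ with $\nu(V)\ge \mathrm{vol}(V)/\mathrm{vol}(\mathbb B)$ for all Borel $V\subset\frac12\mathbb B$. Independently, $f_1,\dots,f_D$ are iid centred Gaussian processes with covariance $k(x,x')=e^{-|x-x'|^2/2}$. The complete data $\tilde Y$ and the target $K$ are
$$\tilde y_{is}=f_s(x_i),\qquad K_{ij}=k(x_i,x_j).$$
Given the latent points, the columns of $\tilde Y$ are therefore iid $\mathcal N(0,K)$, as in Ling et al. (2021). Given the latent points and the processes, the entries are observed independently with probabilities $p_{is}$, and we know which entries are observed. Probabilities and expectations cover all of this randomness. Write
$$L=\log N,\qquad q=5000d,\qquad \varepsilon_{N,D}=\big(DN^{1+2/d}\big)^{-1/2}.$$

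### 2.1 For complete data

**Proposition 1.** *There is $c=c(d)>0$ such that, for $N\ge N_0(d)$, $D\ge1$ and $i\ne j$, every (possibly randomised) estimator based on $\tilde Y$ satisfies*
$$\sup_{\nu\in\mathcal P}\ \mathbb P\big(|\hat K_{ij}-K_{ij}|\ge c\,\varepsilon_{N,D}\big)\ge\tfrac14 .$$

The proof is a lengthscale calculation. It applies even when the latent points are known up to one common dilation.

### 2.2 For data with value-independent missingness

Suppose that the $p_{is}$ are deterministic. Let $\pi_i$ be the probability that sample $i$ has at most $d$ observed features. For $i\ne j$, define
$$\mathcal R_{ij}=\inf_{\hat K}\sup_{\nu\in\mathcal P}\mathbb E(\hat K_{ij}-K_{ij})^2,$$
where the estimator may use the $p_{is}$.

**Proposition 2.** *There is $c=c(d)>0$ such that $\mathcal R_{ij}\ge c(\pi_i+\pi_j)$ for all $N\ge2$ and $D\ge d$.*

### 2.3 For data with value-dependent missingness

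Now each $p_{is}$ may be an unknown function of $\tilde Y$. This allows the probability of a dropout to depend on the value being measured.

**Proposition 3.** *Fix $d\ge1$, $A>0$ and $p_0>0$. Suppose that $p_{is}\ge p_0$ for all $i,s$, that $q\le D\le N^A$, and that $N\ge N_0(d,A,p_0)$. For every $\nu\in\mathcal P$, the estimator of sec. 3 has the following property with probability at least $1-L^{-\min(D,L)/(3q)}$. Simultaneously for all samples $i,j$ that each have at least $d+1$ observed features,*
$$\big||\hat x_i-\hat x_j|-|x_i-x_j|\big|+|\hat K_{ij}-K_{ij}|\ \le\ L^{15d+33}\,\varepsilon_{N,D}.$$

The two samples need not share any feature, and $D$ may stay fixed as $N$ grows. Combining the three propositions gives the minimax risk.

**Corollary 1.** *Suppose that the $p_{is}\in[p_0,1-p_0]$ are deterministic, that $q\le D\le N^A$, and that $N\ge N_0(d,A,p_0)$. Then, for some $c=c(d)>0$,*
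$$c\Big(\pi_i+\pi_j+\frac1{DN^{1+2/d}}\Big)\ \le\ \mathcal R_{ij}\ \le\ 2\Big(\pi_i+\pi_j+\frac{L^{30d+66}}{DN^{1+2/d}}\Big).$$

### 2.4 Impact of the input dimension $D$

**Corollary 2.** *Fix $p\in(0,1)$ and $\tau>0$. If $p_{is}=p$ and $D=\lceil\tau\log N\rceil$, then*
$$\mathcal R_{ij}=N^{-\min\{\tau\log\frac1{1-p},\ 1+\frac2d\}+o(1)}.$$

Thus the risk falls geometrically in $D$ until $D\approx(1+2/d)\log N/\log\frac1{1-p}$. To reach mean squared error $1/N$, the matrix $\tilde G$ needs at least $N/p^2$ features, whereas order $\log N$ features suffice.

The gain requires non-linearity. For the linear kernel, dilating the latent points by $1+\epsilon$ only rescales a covariance of rank at most $d$. The Kullback–Leibler (KL) divergence is then $O(Dd\epsilon^2)$, so the order $1/D$ cannot be improved.

## 3 Construction of the proposed estimator

The estimator fits the observed entries exactly, using functions that resemble the Gaussian process at complex arguments. Write $z\cdot w=\sum_j z_jw_j$. Let $B(z,t)$ be the open ball in $\mathbb C^d$, and let $B_t=B(0,t)$. Each feature extends to the entire function
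$$f_s(z)=e^{-z\cdot z/2}\sum_{\alpha\in\mathbb N_0^d}\xi_{s\alpha}\frac{z^\alpha}{\sqrt{\alpha!}},\qquad \xi_{s\alpha}\ \text{iid}\ \mathcal N(0,1).$$
For an entire map $g$, put $Z_g(z)=e^{(z\cdot z-|z|^2)/2}g(z)$, so that $|Z_g(z)|=|g(z)|e^{-|\mathrm{Im}\,z|^2}$. Call $g:\mathbb C^d\to\mathbb C^q$ *$(\Lambda,T)$-regular* if, for all $z,w\in\bar B_T$,
$$|Z_g(z)|\le\Lambda,\qquad |Z_g(z)\wedge Z_g(w)|\ge\Lambda^{-1}\min(1,|z-w|).$$
Fix $\lfloor D/q\rfloor$ disjoint blocks of $q$ features, and set
$$R=N^{1/(2d)}L^{-15},\qquad \ell_g(\zeta)=\log|Z_g(R\zeta)|^2 .$$
An entire map $g:\mathbb C^d\to\mathbb C^D$, real on $\mathbb R^d$, is *admissible* if:

- **(A)** $|Z_{g_s}|\le N$ on $\bar B_{R^2}$ for every $s$;
- **(B)** more than half of its blocks are both $(L,4)$-regular and $(R^{1/50},R^2)$-regular;
- **(C)** $|\int\ell_g\chi|\le L^2R^{-d}D^{-1/2}\|\chi\|_{C^{2d+1}}$ for all $\chi\in C_c^\infty(B_1)$ with $\int\chi=0$.

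Choose an admissible $g$ and points $\hat x_i\in\mathbb B$ such that $g_s(\hat x_i)=\tilde y_{is}$ at every observed entry. If none exist, put $\hat x_i=0$. Return $\hat K_{ij}=k(\hat x_i,\hat x_j)$. The constraints are Borel, so the Jankov–von Neumann theorem provides a universally measurable choice.

Informally, $|f(z)|^2/D$ is the diagonal of the Gram matrix at a complex latent point, and its mean is $e^{2|\mathrm{Im}\,z|^2}$. At distance $R$ from the real space, a small dilation has $R^2$ times more effect on its logarithm. The ball $B_R$ contains about $R^{2d}$ nearly independent cells, which suggests the accuracy $R^{-d-2}D^{-1/2}$. The main work is to show that $N$ real samples with unknown positions control the fit out to radius $R$.

## 4 Conclusion

Under the assumptions of Corollary 1, the minimax risk has two parts: the probability of seeing at most $d$ features of a sample, and a term $1/(DN^{1+2/d})$. Up to logarithms, learning the whole latent configuration of the remaining samples is no harder than learning its scale.

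The results are information-theoretic. They use exact data and this particular analytic kernel, and we give no efficient algorithm. The constant $5000$ and the logarithmic exponents are not optimised. We prove no upper bound for $D<5000d$.

## 5 Supplementary Material

### 5.1 Standard results

Constants $c,C>0$ depend only on $d$ and may change from line to line. We take $N$ large whenever needed, and we use the following results.

- **Remez inequality** (Brudnyi and Ganzburg, 1973). If a real polynomial $P$ has degree at most $m$ and $V\subset\mathbb B$ has relative volume $t$, then $\sup_{\mathbb B}|P|\le(4d/t)^m\sup_V|P|$.
- **Small balls** (Carbery and Wright, 2001). A real quadratic polynomial $P$ of a Gaussian vector with $\mathbb EP^2\ge\frac12$ satisfies $\mathbb P(|P|\le t)\le C\sqrt t$.
- **Gaussian moments** (Pisier, 1986). A Lipschitz function $X$ of iid standard Gaussians satisfies $\|X-\mathbb EX\|_n\le C\sqrt n\,\||\nabla X|\|_n$ for $n\ge2$.
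- **The $\bar\partial$ equation** (Henkin, 1970). Every smooth $\bar\partial$-closed $(0,1)$-form $\beta$ on $\bar B_t$ equals $\bar\partial u$ on $B_t$ for some $u$ with $\sup|u|\le Ct\sup|\beta|$.
- **Three balls** (Hadamard). For holomorphic $E$, the function $\log\sup_{B(z,t)}|E|$ is convex in $\log t$.

### 5.2 Proof for Proposition 1

Let $u_1,\dots,u_N$ be iid uniform on $\mathbb B$, and put $x_l=tu_l$ with $t\in[\frac12,1]$. These distributions belong to $\mathcal P$. We reveal the $u_l$ to the estimator.

Let $m=d\lceil N^{1/d}\rceil$. By counting dimensions, there is a polynomial $P_l$ of degree at most $m$, with unit coefficient vector, that vanishes at every $u_{l'}$ with $l'\ne l$. Choose it as a function of those points only. Bernstein's growth bound on a cube inside $\mathbb B$, and Parseval's identity on the torus, give $\sup_{\mathbb B}|P_l|\ge e^{-Cm}$. The Remez inequality with relative volume $N^{-2}$ then shows that, with probability at least $1-1/N$,
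$$|P_l(u_l)|\ge N^{-Cm}\quad\text{for all }l. \tag{2}$$

Assume (2). For $a\in\mathbb R^N$, put $v_\alpha=\sum_la_le^{-|x_l|^2/2}x_l^\alpha/\sqrt{\alpha!}$, so that $a^TKa=|v|^2$. Since
$$a_le^{-|x_l|^2/2}P_l(u_l)=\sum_{|\alpha|\le m}(P_l)_\alpha\, t^{-|\alpha|}\sqrt{\alpha!}\,v_\alpha,$$
we have $|a|\le N^{Cm}|v|$. For $M=C'm$ with $C'$ large, it follows that
$$\sum_{|\alpha|>M}|\alpha|^2v_\alpha^2\le N|a|^2\sum_{n>M}\frac{n^2}{n!}\le|v|^2 .$$
The derivative of $v$ with respect to $\log t$ is
$$\dot v_\alpha=|\alpha|v_\alpha-\sum_{n=1}^d\sqrt{(\alpha_n+1)(\alpha_n+2)}\;v_{\alpha+2e_n}.$$
Hence $|\dot v|^2\le C\sum_\alpha|\alpha|^2v_\alpha^2\le Cm^2|v|^2$. Integrating, the kernel matrices $K$ at $t=1$ and $K'$ at $t=e^{-\epsilon}\ge\frac12$ satisfy
$$e^{-Cm\epsilon}K\preceq K'\preceq e^{Cm\epsilon}K .$$

Take $\epsilon=c\,\varepsilon_{N,D}$. Given the $u_l$, the KL divergence between the two laws of $\tilde Y$ is at most $CDNm^2\epsilon^2\le\frac18$. Their total variation distance is therefore at most $\frac14$.

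With probability at least $0.8$, both (2) and $|u_i-u_j|\ge0.1$ hold, and then $|K_{ij}-K'_{ij}|\ge c\epsilon$. Averaged over the two hypotheses, any estimator errs by at least half of this gap with probability at least $0.8\cdot\frac38>\frac14$. ∎

### 5.3 Proof for Proposition 2

Take $\nu$ uniform on $\mathbb B$. Condition on a mask in which sample $i$ has at most $d$ features, and enlarge these to a set $S$ of size $d$. Reveal $f$, all $x_l$ with $l\ne i$, and $f_S(x_i)$. These determine the observed data.

The functions $e^{-|x|^2/2}x^\alpha$ span a dense subspace of $C^1(\mathbb B)$. So $f_S$ lies in any fixed $C^1$ neighbourhood of the fold
$$(t_1,\dots,t_d)\mapsto(t_1^2,t_2,\dots,t_d)$$
with positive probability. Put $V_\pm=\pm\frac12e_1+\frac1{10}\mathbb B$. For a small enough neighbourhood, $f_S$ is injective on each $V_\pm$ and has Jacobian at most $2$ in absolute value there. Moreover, both images contain a fixed ball $O$ about $e_1/4$.

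Suppose also that $x_j\in V_+$. Each $y\in O$ has preimages $x_\pm(y)\in V_\pm$, with $k(x_+,x_j)\ge e^{-0.02}$ and $k(x_-,x_j)\le e^{-0.32}$. The error of any estimate $\hat k(y)$, averaged over $x_i$, is thus at least
$$c\int_O\sum_\pm\big(\hat k(y)-k(x_\pm(y),x_j)\big)^2dy\ \ge\ c' .$$
Hence $\mathcal R_{ij}\ge c\pi_i$. The same argument applies to $j$. ∎

### 5.4 Proof for Proposition 3

Put $h=(L^3/N)^{1/d}$ and $\mu=R^2L^2$. Lemma 1 contains all the probability, and the rest of the proof is deterministic. The verification of (C) is a moment bound for smooth statistics of the kind studied by Sodin and Tsirelson (2004).

**Lemma 1.** *Under the assumptions of Proposition 3, the following hold with probability at least $1-L^{-\min(D,L)/(3q)}$.*

1. *The map $f$ is admissible.*
2. *For every block and every feature $s$, each point of $\frac14\mathbb B$ is within $h$ of some $x_i$ whose sample retains that block and $s$.*
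3. *If $x\in5\mathbb B$ and $|f_s(x)-f_s(x_i)|\le e^{-R^2}$ for $d+1$ different features $s$, then $|x-x_i|\le e^{-R}$.*

*Proof.* **Condition (A).** For an entire $g$ and $a\in\mathbb C^d$, the map
$$t\mapsto Z_g(a+t)\,e^{|t|^2/2-\mathrm i\,\mathrm{Im}(t\cdot\bar a)} \tag{3}$$
is holomorphic. Also $\mathbb E|Z_{f_s}(z)|^2=1$. Apply the sub-mean inequality to powers of the modulus of (3), use Gaussian moment bounds, and cover $\bar B_T$ by unit balls. For $T,t\ge1$, this gives
$$\mathbb P\Big(\sup_{\bar B_T}|Z_{f_s}|>t\Big)\le CT^{2d}e^{-ct^2}. \tag{4}$$
Thus (A) fails with probability at most $e^{-L^2}$.

**Condition (B).** Let $Z$ be the normalised map of one block, and let $T\ge4$. Suppose that $|Z|\le\Lambda$ on $\bar B_{3T+2}$. By (3) and Cauchy's estimates, the real derivatives of $Z$ of order $n\le2$ are at most $CT^n\Lambda$ on $\bar B_{3T}$. Therefore
$$\Theta(a,t,v)=\frac{|Z(a)\wedge Z(a+tv)|}{\min(1,t)},\qquad |a|\le T,\quad 0<t\le2T,\quad |v|=1,$$
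is $CT^2\Lambda^2$-Lipschitz. For $t\le1$, this follows by writing $(Z(a+tv)-Z(a))/t$ as an average of derivatives.

Split the block into $q/2$ pairs. The corresponding $2\times2$ minors, divided by $\min(1,t)$, are independent quadratic polynomials of Gaussians. Each has second absolute moment $2(1-e^{-t^2})/\min(1,t^2)\ge1$. The small-ball bound, applied to a real or imaginary part, gives $\mathbb P(\Theta\le2/\Lambda)\le C\Lambda^{-q/4}$ at each parameter value.

The parameter set has dimension $4d$. A net of mesh $c/(T^2\Lambda^3)$, together with (4), gives
$$\mathbb P\big(\text{the block is not }(\Lambda,T)\text{-regular}\big)\le C(T\Lambda)^{12d}\Lambda^{-q/4}.$$
Since $q/4=1250d$, a block fails one of the two requirements in (B) with probability at most $L^{-4}$. The $J=\lfloor D/q\rfloor$ blocks are independent. Hence (B) fails with probability at most $2^JL^{-2J}\le L^{-D/(2q)}$.

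**Condition (C).** We have $\mathbb Ef_s(z)^2=1$ and $\mathbb E|f_s(z)|^2=e^{2|\mathrm{Im}\,z|^2}$. So $|Z_f(z)|^2$ is distributed as
$$\tfrac{1+\theta}2S_1+\tfrac{1-\theta}2S_2,\qquad \theta=e^{-2|\mathrm{Im}\,z|^2},$$
where $S_1,S_2$ are iid $\chi^2_D$. With $V=(S_1-S_2)/(S_1+S_2)$, symmetry gives
$$\Big|\mathbb E\log|Z_f(z)|^2-\mathbb E\log\tfrac{S_1+S_2}2\Big|=-\tfrac12\mathbb E\log(1-\theta^2V^2)\le\theta^2\,\mathbb E\frac{V^2}{1-V^2}=\frac{\theta^2}{D-2}.$$
Thus $|\int\chi\,\mathbb E\ell_f|\le CR^{-d}D^{-1}\|\chi\|_\infty$ whenever $\int\chi=0$.

For the fluctuations, let $X=\int_{B_1}a\,\ell_f$, where $a$ is real and $|a|\le1$. The functions $\psi_\alpha=z^\alpha e^{-|z|^2/2}/\sqrt{\alpha!}$ are orthogonal in $L^2(\mathbb C^d)$, with squared norm $\pi^d$, and
$$\frac{\partial X}{\partial\xi_{s\alpha}}=2R^{-2d}\,\mathrm{Re}\int_{B_R}a(z/R)\frac{\overline{Z_{f_s}}}{|Z_f|^2}\,\psi_\alpha .$$
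Bessel's inequality gives $|\nabla X|^2\le CR^{-4d}\int_{B_R}|Z_f|^{-2}$.

Let $n=\min(\lfloor D/4\rfloor,\lceil L\rceil)$. Then $\mathbb ES_1^{-n}\le(2/D)^n$, so the Gaussian moment bound gives
$$\|X-\mathbb EX\|_{2n}\le C\sqrt n\,R^{-d}D^{-1/2}.$$
To justify this step, first use $\log(|Z_f|^2+\tau)$, which makes $X$ Lipschitz, and then let $\tau\downarrow0$.

Expand $\chi$ in a Fourier series on $[-\pi,\pi]^{2d}$. Its coefficient at frequency $\omega$ is at most $C\|\chi\|_{C^{2d+1}}(1+|\omega|)^{-2d-1}$, which is summable. By Minkowski's inequality, the same moment bound holds for the supremum of $|\int\chi(\ell_f-\mathbb E\ell_f)|$ over $\|\chi\|_{C^{2d+1}}\le1$. By Markov's inequality, (C) fails with probability at most $L^{-2n}$.

**Statement 2.** Generate the mask from iid uniform variables. It then contains an iid Bernoulli$(p_0)$ mask that is independent of the latent points. A union bound over an $h/2$-net of $\frac14\mathbb B$ bounds the failure probability by $CD^2h^{-d}\exp(-cp_0^{q+1}L^3)\le e^{-L^2}$.

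**Statement 3.** Under (A), each $f_s$ is $CN$-Lipschitz on $5\mathbb B$. Given $x_i$, take an $e^{-R^2}$-net of $\{x\in5\mathbb B:|x-x_i|\ge e^{-R}\}$. At each net point, the increments $f_s(x)-f_s(x_i)$ are independent Gaussians with standard deviation at least $ce^{-R}$. The probability that (A) holds and statement 3 fails is therefore at most
$$ND^{d+1}\cdot Ce^{dR^2}\cdot\big(CNe^{R-R^2}\big)^{d+1}\le e^{-L^2}.$$
Adding the failure probabilities proves the lemma. ∎

The next lemma is an exponential sampling inequality, in the spirit of Madych and Nelson (1992).

**Lemma 2.** *There is $c_0>0$ with the following property. Let $E$ be holomorphic on $B_1$, possibly vector-valued, with $|E|\le1$. Let $n\ge8$. Suppose that each point of $\frac14\mathbb B$ is within $c_0/n$ of a real point at which $|E|\le e^{-n}$. Then $|E|\le e^{-n/32}$ on $\bar B_{c_0}$.*

*Proof.* We may take $E$ scalar. We use a standard harmonic-measure estimate for half-discs. If a subharmonic function is at most $a\ge0$ on the unit disc and at most $0$ on the real diameter, then it is at most $Ca|\mathrm{Im}\,\zeta|$ for $|\zeta|\le\frac12$.

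Put $H(z)=E(z)e^{-nz\cdot z}$ and $M=\max_{\mathbb B/2}|H|$. Suppose that $M>e^{-n/16}$. Then $M$ is attained at some $x\in\frac14\mathbb B$, and $|H|\le Me^{2n}$ on $B_1$. Let $x'$ be a nearby real point with $|E(x')|\le e^{-n}$, and let $v$ be the unit vector from $x$ towards $x'$.

Apply the estimate to $\log(|H(x+\zeta v)|/M)$ on $|\zeta|\le\frac14$. It gives $|H(x+\zeta v)|\le CM$ for $|\zeta|\le1/n$. By Schwarz's lemma, $|H(x')-H(x)|\le Cc_0M\le M/2$ when $c_0$ is small. Then $M\le2e^{-n}$, a contradiction.

Hence $|E|\le e^{-3n/64}$ on $\frac18\mathbb B$. For $x+\mathrm iy\in\bar B_{c_0}$ with $y\ne0$, apply the estimate to $\log|E(x+\zeta y/|y|)|+3n/64$ on $|\zeta|\le\frac1{16}$. This gives the claim when $c_0$ is small. ∎

We now compare two $(\Lambda,T)$-regular blocks, where $T\ge4$ and $\Lambda$ is large. Multiply them by $e^{z\cdot z/2}$, and call the resulting entire maps $F$ and $\Gamma$. Let $\delta(a,b)=|a\wedge b|/(|a||b|)$, which is a metric on complex lines. On $\bar B_T$, regularity gives
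$$\Lambda^{-2}\le|F(z)|e^{-|z|^2/2}\le\Lambda,\qquad \Lambda^{-3}\min(1,|z-w|)\le\delta(F(z),F(w))\le\Lambda^4|z-w|. \tag{5}$$
The last inequality requires $|z|\le T-2$. It follows from Schwarz's lemma for (3) and from $\delta(a,b)\le|a-b|/|a|$. The same bounds hold for $\Gamma$. Define
$$\eta(z)=\min_{|w|\le T}\delta(F(z),\Gamma(w)),$$
and call any minimiser a *match* of $z$. Choosing one match $w$ for each $z$, put
$$\omega(z)=\big|F(z)\wedge\Gamma(w)\wedge\partial_1\Gamma(w)\wedge\dots\wedge\partial_d\Gamma(w)\big|\;\frac{|F(z)|^{d+1}}{|\Gamma(w)|^{d+1}}.$$
The match need not depend holomorphically on $z$. Nevertheless, $\omega$ is very nearly the modulus of a holomorphic map.

**Lemma 3.** *Let $r=\Lambda^{-22}$, let $|z_0|,|w_0|\le T-3$, and suppose that $\delta(F(z_0),\Gamma(w_0))\le r$. There are holomorphic maps $\phi_0,E,H$ on $B(z_0,r)$ with $|\phi_0-w_0|\le\Lambda^{-14}$ and $|E|\le1$. For every $z$ in that ball and every match $w$ of $z$, they satisfy*
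$$|w-\phi_0(z)|\le\Lambda^4\eta(z),\qquad \eta(z)\le\delta\big(F(z),\Gamma(\phi_0(z))\big)\le|E(z)|\le\Lambda^9\eta(z), \tag{6}$$
$$\Lambda^{-C}\eta(z)\le|H(z)|e^{-(d+2)|z|^2/2}\le\Lambda^C\eta(z),\qquad \omega(z)=|H(z)|\big(1+O(\Lambda^C\eta(z))\big). \tag{7}$$

*Proof.* Let $e=\Gamma(w_0)/|\Gamma(w_0)|$. By (5), we can write
$$F=a\,(e+u)\ \text{ on }B(z_0,r),\qquad \Gamma=b\,(e+v)\ \text{ on }B(w_0,\Lambda^{-5}). \tag{8}$$
Here $a,b$ are non-vanishing holomorphic scalars, and $u,v$ are holomorphic with values in $e^\perp$. Also $|u|\le4\Lambda^{-18}$, $|v|\le2/\Lambda$ and $v(w_0)=0$. In this chart, Euclidean distance lies between $\delta$ and $2\delta$.

By (5), the smallest singular value of $v'(w_0)$ is at least $\Lambda^{-3}$. Let $P$ be its Moore–Penrose inverse, so that $\|P\|\le\Lambda^3$. On $O=B(w_0,\Lambda^{-14})$, Cauchy's estimates give $\|v'\|\le C\Lambda^5$ and $\|v''\|\le C\Lambda^{10}$, and hence $\|Pv'-I\|\le\frac12$. Thus $Pv$ is injective on $O$, has a $2$-Lipschitz inverse, and covers $B(0,\Lambda^{-14}/2)$. Define
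$$\phi_0=(Pv)^{-1}\circ Pu,\qquad E=u-v\circ\phi_0 .$$

A match $w$ of $z$ has $\delta(\Gamma(w),\Gamma(w_0))\le2\delta(F(z),\Gamma(w_0))\le4\Lambda^{-18}$, so $w\in O$ by (5). Therefore $|w-\phi_0(z)|\le2\Lambda^3|v(w)-u(z)|\le4\Lambda^3\eta(z)$, and (6) follows.

Next, put
$$W(z,w)=(u(z)-v(w))\wedge(e+v(w))\wedge\partial_1v(w)\wedge\dots\wedge\partial_dv(w),$$
and let $H(z)=a(z)^{d+2}W(z,\phi_0(z))$. By (8), at the chosen match $w$,
$$\omega(z)=|a(z)|^{d+2}\,|W(z,w)|\,\Big(\frac{|e+u(z)|}{|e+v(w)|}\Big)^{d+1},$$
and the last factor is $1+O(\eta)$.

Clearly $|W(z,\phi_0)|\le\Lambda^C\eta$. Taking the component that contains $e$ gives $|W(z,\phi_0)|\ge|E\wedge\partial_1v\wedge\dots\wedge\partial_dv|$. If $E\ne0$, apply the linear map $(\langle\cdot,E\rangle/|E|,\,P)$ to these $d+1$ vectors. Since $PE=0$, the resulting determinant has modulus $|E|\,|\det Pv'|\ge2^{-d}|E|$. Hence $|W(z,\phi_0)|\ge\Lambda^{-C}\eta$, which with (5) proves the first part of (7).

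When $W$ is differentiated in $w_j$, the term from its first factor vanishes, because $\partial_jv$ appears twice. Thus $\|\partial_wW\|\le\Lambda^C|u-v|\le\Lambda^{C}\eta$ on the segment from $w$ to $\phi_0(z)$. It follows that $|W(z,w)-W(z,\phi_0)|\le\Lambda^C\eta^2$, which proves the second part. ∎

**Lemma 4.** *Let $\Lambda=R^{1/50}$, $T=R^2$ and $r_1=L^{-23}$, and let $F,\Gamma$ be real on $\mathbb R^d$. Suppose that $\eta\le e^{-\mu L}$ on $\bar B_{r_1}$ and that every match of $0$ lies in $\bar B_2$. Then there is a holomorphic $\phi:B_{R/3}\to\mathbb C^d$, real at real points, such that $\phi(z)$ is within $e^{-\mu/5}$ of every match of $z$. Moreover, $\|\phi'\|\le C$ on $B_{R/4}$.*

*Proof.* Let $\rho$ be the largest radius in $[r_1,R]$ such that $\eta\le e^{-L^2}$ on $\bar B_\rho$. Put $\sigma=r/10=R^{-22/50}/10$, which is much smaller than $r_1$.

By (5), two points of $\bar B_\rho$ within distance $r$ have matches within distance $\Lambda^8r$. Chaining from $0$ shows that all their matches have modulus at most $2+2\Lambda^8R\le T-3$. So Lemma 3 applies at every $z_0\in\bar B_\rho$, with $w_0$ a match of $z_0$.

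**A maximum principle.** On $r_1/2\le|z|\le\rho$, define
$$V(z)=\log\omega(z)+|z|^2-\mu\log|z|,\qquad \beta(t)=\mu\log t-\tfrac{d+4}2t^2 .$$
By (7), $V=\log\eta-\beta(|z|)+O(L)$, so $V$ is bounded above.

Suppose that $r_1\le|z_0|\le\rho-\sigma$ and $\eta(z_0)>0$. Consider the disc of radius $\sigma$ about $z_0$ in the complex line $\mathbb Cz_0$. On it, $\log|H|-\mu\log|z|$ is subharmonic, and the boundary mean of $|z|^2$ is $|z_0|^2+\sigma^2$. By (7), replacing $\log|H|$ by $\log\omega$ costs $O(\Lambda^Ce^{-L^2})=o(\sigma^2)$. Hence some boundary point $z$ has $V(z)\ge V(z_0)+\sigma^2/2$.

Repeating this step must eventually reach $r_1/2\le|z|<r_1$ or $\rho-\sigma<|z|\le\rho$. We have $\mu/(2t)\le\beta'(t)\le\mu/t$ for $t\le R$, and $\log(2R/r_1)\le3L/4$. Therefore, for $r_1\le|z|\le\rho-\sigma$,
$$\log\eta(z)\le CL+\max\Big\{-\frac{\mu L}4,\ -\frac\mu2\log\frac{\rho-\sigma}{|z|}\Big\}. \tag{9}$$

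**Crossing the boundary.** Since $\mu\sigma/(2R)\ge2\sqrt R$, inequality (9) and the hypothesis give $\eta\le e^{-\sqrt R}$ on $\bar B_{\rho-2\sigma}$. Let $|z_0|=\rho$ and $z_1=(1-3\sigma/\rho)z_0$. The map $E$ of Lemma 3 at $z_0$ is bounded by $\Lambda^9e^{-\sqrt R}$ on $B(z_1,\sigma)$, and by $1$ on $B(z_1,7\sigma)$. The three-ball inequality gives
$$\eta\le|E|\le e^{-c\sqrt R}\le e^{-L^2}\quad\text{on }B(z_1,4\sigma)\supset B(z_0,\sigma).$$
By maximality, $\rho=R$. Now (9) gives $\eta\le e^{-\mu/4}$ on $\bar B_{R/2}$.

**A global map.** Cover $\bar B_{R/3}$ by balls of radius $r$, centred in it, with bounded overlap. Take a subordinate partition of unity $\vartheta_l$ whose derivatives of order $n\le2$ are at most $Cr^{-n}$. Let $\phi_l$ be the maps of Lemma 3 on these balls. By (6), they agree with every match to within $\Lambda^4e^{-\mu/4}$. Since $\sum_l\bar\partial\vartheta_l=0$,
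$$\Big|\bar\partial\sum_l\vartheta_l\phi_l\Big|\le C\Lambda^{26}e^{-\mu/4}.$$
Subtracting a bounded solution of the $\bar\partial$ equation gives a holomorphic $\phi$ within $e^{-\mu/5}$ of every match. The matches of $\bar z$ are the conjugates of those of $z$. We may therefore replace $\phi(z)$ by $\frac12\big(\phi(z)+\overline{\phi(\bar z)}\big)$, which is real at real points.

**The derivative bound.** Put $\psi=\log|F|-\log|\Gamma\circ\phi|$. By (5), $\psi=\frac12(|z|^2-|\phi|^2)+O(L)$. On each covering ball, (8) shows that $\psi$ is within $\Lambda^Ce^{-\mu/5}$ of the harmonic function $\log|a/(b\circ\phi)|$.

Take a cut-off $0\le\chi\le1$, supported in $B_{R/3}$ and equal to $1$ on $B_{0.3R}$, with derivatives of order $n\le2$ at most $CR^{-n}$. Then $\int\psi\,\Delta\chi=\sum_l\int\psi\,\Delta(\vartheta_l\chi)=o(1)$. Since $\Delta|\phi|^2=4\|\phi'\|_F^2$,
$$\int\chi\,(\|\phi'\|_F^2-d)=\tfrac14\int(|\phi|^2-|z|^2)\Delta\chi=O(LR^{2d-2}).$$
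The sub-mean inequality now gives $\|\phi'\|\le C$ on $B_{R/4}$. ∎

The last lemma is a quantitative form, for the flat metric, of the rigidity of holomorphic isometries (Calabi, 1953).

**Lemma 5.** *Fix $t>0$. Let $\Phi:B_t\to\mathbb C^d$ be holomorphic, and put $Q=|\mathrm{Im}\,\Phi|^2-|\mathrm{Im}\,\zeta|^2$. Suppose that $|\int Q\chi|\le\epsilon\|\chi\|_{C^{2d+1}}$ for all $\chi\in C_c^\infty(B_t)$ with $\int\chi=0$. Then, on $B_{t/2}$,*
$$\|\Phi''\|^2+\|\Phi'^*\Phi'-I\|\le C_t\,\epsilon .$$

*Proof.* We have $|\mathrm{Im}\,\Phi|^2=\frac12\big(|\Phi|^2-\mathrm{Re}(\Phi\cdot\Phi)\big)$. So the entries of $\Phi'^*\Phi'-I$ are $2\bar\partial_j\partial_lQ$. Integration by parts gives, for every $\psi\in C_c^\infty(B_t)$,
$$\Big\|\int\psi\,(\Phi'^*\Phi'-I)\Big\|\le C\epsilon\|\psi\|_{C^{2d+3}}.$$
Take the trace, with $\psi$ the Laplacian of a non-negative cut-off. Since $\Delta\|\Phi'\|_F^2=4\|\Phi''\|_F^2$, the sub-mean inequality gives $\|\Phi''\|^2\le C_t\epsilon$ on $B_{3t/4}$.

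Now let $\psi$ be a radial probability density supported within $t/4$ of $\zeta\in B_{t/2}$. By the mean value property,
$$\int\psi\,\Phi'^*\Phi'=\Phi'(\zeta)^*\Phi'(\zeta)+\int\psi\,(\Phi'-\Phi'(\zeta))^*(\Phi'-\Phi'(\zeta)).$$
The last integral has norm at most $C_t\epsilon$. ∎

**Completion of the proof.** Work on the event of Lemma 1. The truth is then a feasible fit. Let $(g,\hat x)$ be any feasible fit. By (B), some block satisfies both regularity requirements for both $f$ and $g$. Form $F$ from this block of $f$, and $\Gamma$ from the same block of $g$. If sample $i$ retains the block, then $\delta(F(x_i),\Gamma(\hat x_i))=0$, so $\hat x_i$ is a match of $x_i$.

*Step 1: agreement near the origin.* Choose such a sample with $|x_i|\le h$. Apply Lemma 3 with $(\Lambda,T)=(L,4)$, $z_0=x_i$ and $w_0=\hat x_i$. The resulting map $E$ is defined on $B_{L^{-22}/2}$. By (6), it vanishes at every latent point there whose sample retains the block.

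Apply Lemma 2, rescaled to this ball, with $n=32\mu L$. This is allowed because $2nhL^{22}\le64L^{-2}$. On $\bar B_{L^{-23}}$, we obtain
$$\delta\big(F(z),\Gamma(\phi_0(z))\big)\le e^{-\mu L},\qquad |\phi_0(z)|\le1+L^{-14}.$$
Now use $(\Lambda,T)=(R^{1/50},R^2)$. The last display and (5) give both hypotheses of Lemma 4. Let $\phi$ be the resulting map. Then $|\phi(0)|\le3$, and $|\phi|\le CR$ on $B_{R/4}$.

*Step 2: agreement of all features.* By (A), $|f_s-g_s\circ\phi|\le e^{CR^2}$ on $B_{R/4}$. If sample $i$ retains the block and feature $s$, then
$$|f_s(x_i)-g_s(\phi(x_i))|=|g_s(\hat x_i)-g_s(\phi(x_i))|\le CNe^{-\mu/5}\le e^{-\mu/6}.$$
Apply Lemma 2 to $e^{-CR^2}(f_s-g_s\circ\phi)$ with $n=\mu/6$. Then apply the three-ball inequality with radii $c_0$, $R/8$ and $R/4$. For every $s$,
$$|f_s-g_s\circ\phi|\le\exp\Big(CR^2-\frac{\mu}{192L}\Big)\le e^{-R^2}\quad\text{on }B_{R/8}. \tag{10}$$

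*Step 3: the map $\phi$ is nearly an isometry.* Put $\Phi(\zeta)=\phi(R\zeta)/R$, and define $Q$ as in Lemma 5. By (5), $|f|\ge\Lambda^{-2}$ on $B_{R/8}$. So (10) gives, on $B_{1/8}$,
$$2R^2Q=\ell_f-\ell_g\circ\Phi+O(e^{-R}). \tag{11}$$
The same identity for the regular block alone, together with (5), gives $|Q|\le CL/R^2$.

By Lemma 5, $\Phi'$ is within $o(1)$ of a constant orthogonal matrix on $B_{1/16}$. Thus $\Phi$ maps $B_{1/16}$ biholomorphically onto a subset of $B_1$. By Cauchy's estimates, the derivatives of $\Phi^{-1}$ of any fixed order are bounded on $\Phi(B_{1/32})$.

Let $\chi\in C_c^\infty(B_{1/32})$ have integral zero. Then $(\chi/|\det\Phi'|^2)\circ\Phi^{-1}$ also has integral zero, and its $C^{2d+1}$ norm is at most $C\|\chi\|_{C^{2d+1}}$. Condition (C) for $f$ and $g$, together with (11), yields
$$\Big|\int Q\chi\Big|\le C\epsilon_1\|\chi\|_{C^{2d+1}},\qquad \epsilon_1=L^2R^{-d-2}D^{-1/2}=L^{15d+32}\varepsilon_{N,D}.$$
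Here we used $e^{-R}\le\epsilon_1$, which holds because $D\le N^A$.

Apply Lemma 5 again. Along any segment in $5\mathbb B$ with unit direction $v$, we have $|\phi'v|^2=1+O(\epsilon_1)$, and $\phi'v$ varies by $O(\sqrt{\epsilon_1})$. The average of $\phi'v$ therefore has squared norm $1+O(\epsilon_1)$. Hence
$$\big||\phi(x)-\phi(x')|-|x-x'|\big|\le C\epsilon_1\quad\text{for }x,x'\in5\mathbb B. \tag{12}$$

*Step 4: locating the samples.* The map $\phi$ is real on $5\mathbb B$, its derivative there is nearly a constant orthogonal matrix, and $|\phi(0)|\le3$. Hence $\phi(5\mathbb B)\supset\mathbb B$, and we can write $\hat x_i=\phi(x_i^\circ)$ with $x_i^\circ\in5\mathbb B$. For every observed feature $s$ of sample $i$, (10) gives
$$|f_s(x_i^\circ)-f_s(x_i)|=|f_s(x_i^\circ)-g_s(\phi(x_i^\circ))|\le e^{-R^2}.$$
If there are at least $d+1$ such features, statement 3 of Lemma 1 gives $|x_i^\circ-x_i|\le e^{-R}$. By (12), the distance between any two such samples is estimated to within $C\epsilon_1$. Since $t\mapsto e^{-t^2/2}$ is $1$-Lipschitz, the same holds for $K_{ij}$. One more factor of $L$ absorbs the constants. ∎

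### 5.5 Proof for Corollary 1

The mask can be simulated from complete data, so Proposition 1 gives $\mathcal R_{ij}\ge c\,\varepsilon_{N,D}^2$. Together with Proposition 2, this proves the lower bound.

Since $\hat K_{ij},K_{ij}\in[0,1]$, Proposition 3 gives
$$\mathcal R_{ij}\le\pi_i+\pi_j+L^{30d+66}\varepsilon_{N,D}^2+L^{-\min(D,L)/(3q)}.$$
If $D\le L$, the last term is at most $p_0^D\le\prod_s(1-p_{is})\le\pi_i$ for large $N$. If $D>L$, it is smaller than any fixed negative power of $N$, and hence at most $\varepsilon_{N,D}^2$. ∎

### 5.6 Proof for Corollary 2

Here $\pi_i=\sum_{n=0}^d\binom Dnp^n(1-p)^{D-n}=N^{-\tau\log\frac1{1-p}+o(1)}$. The claim follows from Corollary 1. ∎
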